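# A SHORT PROOF OF THE KUHN-TUCKER CONDITIONS FOR REGULAR INTERVAL-LIPSCHITZ OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Reiland's multiplier rule for a regular interval-Lipschitz objective on a Banach space, under his Guignard-type constraint qualification, is proved directly from the Baire, Hahn-Banach and bipolar theorems. Closedness in the dual space means weak* closedness, and the multiplier cone is assumed nonempty and convex. The original proof uses these three conditions, although its statement does not spell them out. Examples show that the rule is false if any one of them is dropped.

**KEY WORDS AND PHRASES.** Interval-Lipschitz Mapping, Kuhn-Tucker Conditions, Contingent Cone, Baire Category.

**AMS SUBJECT CLASSIFICATION CODE.** Primary: 49K27. Secondary: 49J52, 90C48.

## 1. INTRODUCTION.

This note gives a short, self-contained proof of the principal optimality theorem of Reiland [1, Th. 2]. That theorem is a Kuhn-Tucker rule for minimizing a nonsmooth function $f$ on a Banach space subject to $x\in A$ and $g(x)\in B$, where $g$ may have infinite-dimensional range.

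The form of the rule, and its derivation by polar cones, are due to Guignard [2] for differentiable programs. Hiriart-Urruty [3] obtained the underlying tangent cone conditions for Lipschitz objectives, using the generalized gradient of Clarke [4]. Ye [5] gives related rules for mixed differentiable and Lipschitz data. Reiland's objectives are more general than Lipschitz functions: their difference quotients are controlled only one direction at a time, and they may be discontinuous at every point but one.

The proof in [1] passes through an unconstrained optimality condition, exact penalization by the distance function, a subdifferential sum rule, and Clarke's description of the normal cone. We use none of these. (The penalization step is in fact invalid for this class of objectives; see Example 1.) In their place stands one inequality,
$$f(\bar x+w)-f(\bar x)\le k\|w\|\quad\text{for small } w,$$
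which follows from a brief category argument. The remainder of the proof is the classical tangent cone and polarity argument of [2, 3], for which no novelty is claimed.

The category step is modeled on the uniform boundedness principle. Borwein and Strojwas [6] used Baire's theorem earlier in the study of directionally Lipschitzian mappings. Zajíček [7] derives pointwise Lipschitz estimates for arbitrary mappings on separable Banach spaces from directional information, outside a small exceptional set. Here the estimate is needed at a prescribed point.

One qualification is necessary. The statement in [1] asks only that a certain multiplier cone $H^*$ be "closed", while its proof calls $H^*$ a closed convex cone and identifies it with its bipolar. That step requires $H^*$ to be nonempty, convex and weak* closed. We state these conditions explicitly and show that without them the theorem is false. With this reading it is proved in full, under a weaker constraint qualification.

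Section 2 recalls the definitions and Section 3 proves the inequality above. Section 4 contains the multiplier rule, followed by the examples concerning its hypotheses. No example is needed for the proof.

## 2. INTERVAL-LIPSCHITZ MAPPINGS.

All spaces are real. Throughout, $X$ is a Banach space. The space $V$ is a Hausdorff locally convex space that is an order complete vector lattice with closed positive cone. The following notions are those of [1].

**DEFINITION 1.** A mapping $f:X\to V$ is *interval-Lipschitz* at $\bar x$ if there are neighborhoods $N$ of $\bar x$ and $W$ of $0$, a number $\epsilon>0$, and $V$-valued mappings $m\le M$ and $r$ such that
$$t^{-1}[f(x+ty)-f(x)]\in[m(y),M(y)]+r(t,x;y)\qquad(x\in N,\ y\in W,\ 0<t\le\epsilon),$$
where $r(t,x;y)\to0$ as $t\downarrow0$ and $x\to\bar x$, for each fixed $y\in W$.

**DEFINITION 2.** For such an $f$, let
$$f^0(\bar x;y)=\inf_{\delta>0}\ \sup_{\|x-\bar x\|<\delta,\ 0<t\le\delta}t^{-1}[f(x+ty)-f(x)].$$
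The *subdifferential* $\partial f(\bar x)$ consists of the continuous linear $T:X\to V$ with $Ty\le f^0(\bar x;y)$ for all $y$. The mapping $f$ is *regular* at $\bar x$ if, in addition, $f^0(\bar x;\cdot)$ is a continuous mapping of $X$ into $V$.

Objective functions have $V=\mathbb R$. They may take infinite values away from $\bar x$, but Definition 1 makes them finite near $\bar x$.

**EXAMPLE 1.** Let $\varphi$ be a discontinuous linear functional on an infinite-dimensional $X$, and let $f(x)=\|x\|\sin\varphi(x)$. Then
$$t^{-1}|f(x+ty)-f(x)|\le\|y\|+\|x\|\,|\varphi(y)|.$$
So $f$ is interval-Lipschitz at $0$ with $M(y)=-m(y)=\|y\|$. It is regular there, since $f^0(0;\cdot)$ is sublinear (Proposition 1 below) and at most $\|\cdot\|$. Every level set of $\varphi$ is dense, so $f$ is discontinuous at every $x\ne0$.

The origin minimizes $f$ on the dense set $S=\ker\varphi$, whose distance function $d_S$ vanishes identically. Thus the origin is not a local minimum of $f+kd_S$ for any $k$, contrary to a step in the proof of [1, Prop. 7].

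## 3. AN ESTIMATE FROM THE GENERALIZED DIRECTIONAL DERIVATIVE.

In this section $f$ is real-valued near $\bar x$ and regular at $\bar x$. Translate so that $\bar x=0$, and write $p=f^0(0;\cdot)$ and $U_\delta=\{x:\|x\|<\delta\}$. For $\delta$ so small that $f$ is finite on $U_\delta$, define
$$q_\delta(y)=\sup\{t^{-1}[f(x+ty)-f(x)]:\ t>0,\ x\in U_\delta,\ x+ty\in U_\delta\}\in(-\infty,+\infty].$$

**PROPOSITION 1.** *Each $q_\delta$ is sublinear, and $q_\delta(y)$ decreases to $p(y)$ as $\delta\downarrow0$. Hence $p$ is sublinear, and $p\le c\|\cdot\|$ for some $c\ge 0$.*

**PROOF.** Clearly $q_\delta(0)=0$, and rescaling $t$ gives positive homogeneity. Suppose $x$ and $x+t(y+z)$ lie in $U_\delta$. Join them by a staircase of $2n$ steps, alternately $ty/n$ and $tz/n$. As $U_\delta$ is open and convex, all vertices lie in $U_\delta$ when $n$ is large. Adding the increments of $f$ gives
$$f(x+t(y+z))-f(x)\le t\,q_\delta(y)+t\,q_\delta(z),$$
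which proves subadditivity.

For $y\ne0$, the pairs $(x,t)$ admitted in $q_\delta(y)$ satisfy $\|x\|<\delta$ and $t<2\delta/\|y\|$. They include all pairs with $\|x\|<\delta/2$ and $0<t<\delta/(2\|y\|)$. Hence $q_\delta(y)\downarrow p(y)$. The bound on $p$ follows from continuity and homogeneity. ∎

**PROPOSITION 2.** *There are $k,\delta>0$ such that $f(w)-f(0)\le k\|w\|$ for all $w\in U_\delta$.*

**PROOF.** For large integers $n$, the sets
$$D_n=\{y:\ q_{1/n}(y)+q_{1/n}(-y)\le n\}$$
are convex and symmetric, and they cover $X$ because $p$ is finite. By Baire's theorem the closure of some $D_n$ contains a ball, and hence a ball centered at $0$. Put $\delta=1/n$. By homogeneity there is $L>0$ such that every $w\neq 0$ is a limit of points $a$ satisfying
$$q_\delta(a)+q_\delta(-a)\le L\|w\|.$$

Let $0<\|w\|<\delta$ and $0<\rho<\delta$, and choose such an $a$ with $\|w-a\|<\rho$. Passing from $0$ to $w-a$ and then to $w$, we obtain
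$$f(w)-f(0)\le q_\rho(w-a)+q_\delta(a)\le q_\rho(w)+q_\rho(-a)+q_\delta(a)\le q_\rho(w)+L\|w\|,$$
where the last step uses $q_\rho\le q_\delta$. Let $\rho\downarrow0$ and take $k=c+L$. ∎

## 4. OPTIMALITY CONDITIONS.

Let $A\subseteq X$ and $B\subseteq V$, and let $g:X\to V$ be interval-Lipschitz at a point $\bar x$ of
$$S=\{x\in A: g(x)\in B\}.$$
The *contingent cone* $K(S;\bar x)$ is the set of $d$ for which there are $t_n\downarrow0$ and $d_n\to d$ with $\bar x+t_nd_n\in S$. It is closed. The *Clarke tangent cone* $\mathcal T(S;\bar x)$ is the set of $d$ such that, whenever $x_n\to\bar x$ in $\operatorname{cl}S$ and $t_n\downarrow0$, there are $d_n\to d$ with $x_n+t_nd_n\in S$. Taking $x_n=\bar x$ shows that $\mathcal T(S;\bar x)\subseteq K(S;\bar x)$.

Cones are understood to contain $0$. The polar $C^\circ$ is the set of continuous linear functionals that are nonpositive on $C$. For a set $Q$ of functionals, the prepolar ${}^\circ Q$ is the set of points at which all members of $Q$ are nonpositive. Let $P$ be the closed convex hull of $K(B;g(\bar x))$, and put
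$$J=\{x\in X: Tx\in P\text{ for all }T\in\partial g(\bar x)\},\qquad H^*=\{\mu\circ T:\ \mu\in P^\circ,\ T\in\partial g(\bar x)\}.$$

We use two standard theorems.

- *Hahn-Banach theorem.* A real-valued sublinear functional on a vector space majorizes some linear functional.
- *Bipolar theorem.* A closed convex cone $C$ in a locally convex space satisfies ${}^\circ(C^\circ)=C$. For a cone $Q\subseteq X^*$, the set $({}^\circ Q)^\circ$ equals $\overline{\operatorname{co}}^{\,*}Q$, the weak* closed convex hull of $Q$.

**THEOREM 1 (KUHN-TUCKER CONDITIONS).** *Let $\bar x$ be a local minimum of $f$ on $S$, with $f$ regular at $\bar x$ and $\partial g(\bar x)\ne\emptyset$. Let $G\subseteq X$ be a closed convex cone with $G\cap J\subseteq K(S;\bar x)$; this holds in particular if $G\cap J=\mathcal T(S;\bar x)$. Then*
$$0\in\partial f(\bar x)+\overline{\operatorname{co}}^{\,*}(H^*+G^\circ).\tag{4.1}$$
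*If moreover $H^*$ is convex, and $H^*$ and $G^\circ+J^\circ$ are weak\* closed, then there is $\mu\in P^\circ$ such that*
$$0\in\partial f(\bar x)+\mu\,\partial g(\bar x)+G^\circ.\tag{4.2}$$

**PROOF.** Take $\bar x=0$, keep the notation of Section 3, and let $C=G\cap J$, a convex cone.

First, $p\ge0$ on $C$. Given $d\in C$, choose $t_n\downarrow0$ and $d_n\to d$ with $t_nd_n\in S$, and fix a small $\rho>0$. Pass from $0$ to $t_n(d_n-d)$ and then to $t_nd_n$. For large $n$, minimality and Proposition 2 give
$$0\le f(t_nd_n)-f(0)\le k\,t_n\|d_n-d\|+t_n\,q_\rho(d).$$
Divide by $t_n$, let $n\to\infty$, and then let $\rho\downarrow0$. This gives $p(d)\ge0$.

Next, $u(y)=\inf_{d\in C}p(y+d)$ is sublinear. It is finite because $p(y+d)\ge p(d)-p(-y)\ge-p(-y)$. Choose a linear $\xi\le u$. Then $\xi\le p\le c\|\cdot\|$, so $\xi\in\partial f(0)$. For $d\in C$ we have $\xi(-d)\le u(-d)\le p(0)=0$, so $-\xi\in C^\circ$.

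Finally, ${}^\circ(P^\circ)=P$ gives ${}^\circ H^*=J$, and likewise ${}^\circ(G^\circ)=G$. Both $H^*$ and $G^\circ$ contain $0$, so ${}^\circ(H^*+G^\circ)=C$. Therefore
$$-\xi\in C^\circ=\overline{\operatorname{co}}^{\,*}(H^*+G^\circ),$$
which is (4.1). Under the additional hypotheses $H^*=({}^\circ H^*)^\circ=J^\circ$. Then $H^*+G^\circ$ is already convex and weak* closed, and (4.2) follows. ∎

**REMARKS.** 1) The case $G\cap J=\mathcal T(S;\bar x)$ of (4.2) is [1, Th. 2], read as explained in Section 1. The choice $B=\{0\}$ gives the rule for an infinite-dimensional equality constraint.

2) With the same reading, Theorem 1 also contains [1, Th. 3], where $G\cap J$ is the closure of a convex subcone of $K(S;\bar x)$. It extends that result from Lipschitz objectives to regular ones.

3) If $f$ is Lipschitz near $\bar x$, Proposition 2 is immediate and the category argument can be omitted.

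The next three examples show that the conditions we have made explicit cannot be removed. In all remaining examples $\bar x=0$ and $G=X$.

**EXAMPLE 2 (convexity).** Let $X=A=\mathbb R^2$, $V=\mathbb R$, $B=\{0\}$, and
$$f(x)=x_1-x_2,\qquad g(x)=\max\{0,x_1,x_2\}+x_1^2+x_2^2.$$
Then $S=\{0\}$, $P^\circ=\mathbb R$, and $\partial g(0)$ is the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$. Thus $H^*=\mathbb R^2_+\cup(-\mathbb R^2_+)$ is closed, $G\cap J=\{0\}=\mathcal T(S;0)$, and $G^\circ+J^\circ=\mathbb R^2$. Every hypothesis printed in [1, Th. 2] holds. But (4.2) would require $(-1,1)\in H^*$, which is false.

**EXAMPLE 3 (weak\* closedness).** Let $X=A=\ell^1$. Let $V$ be $\ell^1$ with its usual order and the topology $\sigma(\ell^1,c_0)$. Take $B=\{0\}$, $g(x)=x$ and $f(x)=\sum x_i$. Then $S=J=\mathcal T(S;0)=\{0\}$ and $G^\circ+J^\circ=\ell^\infty$. The cone $H^*=c_0$ is convex and norm closed. Since $(1,1,\dots)\notin c_0$, (4.2) fails. The same device appears in Börgens, Kanzow, Mehlitz and Wachsmuth [8, Ex. 3.6].

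**EXAMPLE 4 (nonemptiness).** Let $g$ be a discontinuous linear functional, $A=X$, $B=V=\mathbb R$ and $f=0$. Then $J=\mathcal T(S;0)=X$ and $G^\circ+J^\circ=\{0\}$. But $\partial g(0)$ is empty, as noted in [1], so $H^*$ is empty and (4.2) fails.

The last example shows that any proof of the theorem must use more than the fact that $X$ is normed. Ours uses completeness once, in Proposition 2.

**EXAMPLE 5 (completeness).** Replace $X$ by the space of finitely supported sequences $(x_0,x_1,\dots)$ with the supremum norm, and let
$$f(x)=-x_0+\sum_{n\ge1}\max\{nx_n-1,0\}.$$
For fixed $y$, the difference quotient equals $-y_0$ once $x$ and $t$ are small. Hence $f$ is regular at $0$ and $0\notin\partial f(0)$.

The origin minimizes $f$ on $A=\{f\ge0\}$. This set is dense, since it contains $x+n^{-1}(1+|f(x)|)e_n$ for every $x$ and all large $n$, where $e_n$ is the $n$th unit vector. Take $g=0$ and $B=V=\mathbb R$. Then $J=\mathcal T(S;0)=X$ and $H^*=G^\circ+J^\circ=\{0\}$, and (4.2) fails.

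## 5. SUMMARY.

On a Banach space, a function that is regular at $\bar x$ increases at most linearly away from $\bar x$. At a constrained local minimum its generalized directional derivative is therefore nonnegative on the contingent cone. When $G\cap J$ lies in that cone and $\partial g(\bar x)$ is nonempty, the Hahn-Banach and bipolar theorems give (4.1). This becomes the multiplier rule (4.2) when $H^*$ is convex and both $H^*$ and $G^\circ+J^\circ$ are weak* closed.
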